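# Sharp Complexity Exponents for Monotone Equilibrium Problems under a Lipschitz-Like Condition with Unequal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone equilibrium problems on bounded closed convex subsets of a real Hilbert space, when the two squares in the Lipschitz-like condition are replaced by powers $p,q\ge1$. The bifunction is convex and lower semicontinuous in its second variable. We show that the difficulty of the problem is governed by $\gamma=1+\max\{p,q\}(1-1/\min\{p,q\})$. If $1/p+1/q\ge1$, the number of exactly solved convex subproblems needed to reach dual gap $\varepsilon$ is of order $\varepsilon^{-2/\gamma}$. If $1/p+1/q<1$, the bifunction is a local model of a convex function, and the order is $\varepsilon^{-2/(3\gamma-2)}$ up to a factor $\log\log(1/\varepsilon)$. Thus the exponent jumps from $1$ to $1/2$ across the curve of conjugate exponents. The lower bounds hold for deterministic methods with a general proximal oracle in infinite dimension.

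2020 *Mathematics Subject Classification.* 65K15, 47J25, 90C60.

*Key words and phrases.* equilibrium problem; Lipschitz-like condition; extragradient method; acceleration; lower complexity bound.

## 1. INTRODUCTION

Given a closed convex set $C\neq\emptyset$ in a real Hilbert space $H$ and a bifunction $g:C\times C\to\mathbb R$, the Equilibrium Problem (EP) of Blum and Oettli [2] asks for $x^*\in C$ with
$$g(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$
A basic tool for (1.1) is the extragradient method [5, 17],
$$\begin{cases}y_m=\operatorname{argmin}_{y\in C}\{\lambda g(x_m,y)+\frac12\|y-x_m\|^2\},\\ x_{m+1}=\operatorname{argmin}_{y\in C}\{\lambda g(y_m,y)+\frac12\|y-x_m\|^2\}.\end{cases}\tag{1.2}$$
Its analysis rests on the inequality
$$\Delta(x,y,z):=g(x,z)-g(x,y)-g(y,z)\le L_1\|x-y\|^p+L_2\|y-z\|^q\tag{1.3}$$
with $p=q=2$, which is Mastroeni's condition [9].

Joseph et al. [7] recently proposed an inertial subgradient variant of (1.2). Their condition (2.7) is printed with $(p,q)=(1,2)$, whereas the proof of their Lemma 3.1 uses $(2,2)$. The missing square is presumably a misprint, but it raises a question that we have not seen asked:

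*How hard is the EP when the two exponents in (1.3) differ? Can a larger exponent in one term compensate for a smaller exponent in the other?*

Existing theory does not detect such compensation. For monotone variational inequalities with a $\nu$-Hölder operator, Nemirovski [11] and Stonyakin et al. [15] obtain accuracy $\varepsilon$ in $O(\varepsilon^{-2/(1+\nu)})$ steps. Their argument extends to bifunctions [16]. Applied directly to (1.3), it sees only the smaller exponent and gives
$$O\big(\varepsilon^{-2/\min\{p,q,2\}}\big).\tag{1.4}$$
Lower bounds are known for bilinear saddle problems [13], also with proximal steps [20]. Faster rates are known for high-order methods in convex minimization [1, 8, 10] and in variational inequalities [19]. These use derivatives, which (1.3) does not provide.

We answer the question for monotone bifunctions on bounded sets, with $g(x,x)=0$ and $g(x,\cdot)$ convex and lower semicontinuous. Let $p,q\ge1$ and
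$$\gamma=1+\max\{p,q\}\Big(1-\frac1{\min\{p,q\}}\Big).\tag{1.5}$$
Let $N(\varepsilon)$ be the least number of functions $g(x,\cdot)$ that a deterministic method must consult to guarantee dual gap at most $\varepsilon$, in the worst case over all dimensions. The oracle is specified in Definition 2.2. Theorems 3.1, 3.2 and 5.1 show that, as $\varepsilon\to0$,
$$N(\varepsilon)\asymp\varepsilon^{-2/\gamma}\qquad\text{if }\tfrac1p+\tfrac1q\ge1,$$
$$c\,\varepsilon^{-2/(3\gamma-2)}\le N(\varepsilon)\le c'\,\varepsilon^{-2/(3\gamma-2)}\log\log\tfrac1\varepsilon\qquad\text{if }\tfrac1p+\tfrac1q<1.$$
This improves the exponent in (1.4) whenever $p\ne q$ and $\min\{p,q\}>1$, and no further improvement of the exponent is possible in this model.

The upper bounds come from two structural facts. Monotonicity forces (1.3) to improve itself to order $\gamma$. When $\gamma>2$, it also forces the existence of a convex, possibly nonsmooth, potential. We show by an example that the first fact fails for pseudomonotone bifunctions.

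## 2. PRELIMINARIES

We write $P_C$ for the metric projection onto $C$ and $t_+=\max\{t,0\}$. Constants in $O(\cdot)$ and $\asymp$ depend only on $p$ and $q$. By (1.5), we have $\gamma\ge\min\{p,q\}$, and $\gamma\le2$ exactly when $1/p+1/q\ge1$. If $p\le q$, then
$$ab^{\gamma-1}=(a^p)^{1/p}(b^q)^{1-1/p}\le a^p+b^q\qquad(a,b\ge0).\tag{2.1}$$

**Definition 2.1.** The bifunction $g$ is *monotone* if $g(x,y)+g(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$. The *dual gap* of $x\in C$ is
$$\operatorname{Gap}(x)=\sup_{z\in C}g(z,x).$$
We call $g(x,\cdot)$ the *section* of $g$ at $x$.

**Definition 2.2.** A *method with $N$ sections* knows $C$, $p$, $q$ and the constants in (1.3). It acts deterministically and adaptively, opens at most $N$ sections $g(x_1,\cdot),g(x_2,\cdot),\dots$ one at a time, makes finitely many queries, and outputs a point of $C$.

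When $k$ sections are open, a query consists of weights $t_1,\dots,t_k\ge0$ and a proper, lower semicontinuous, strongly convex function $R$. The oracle returns
$$y=\operatorname{argmin}\Big\{\sum_{j\le k}t_jg(x_j,\cdot)+R\Big\}$$
and the values $g(x_j,y)$. It also returns some subgradients $z_j\in\partial g(x_j,\cdot)(y)$ with $-\sum_jt_jz_j\in\partial R(y)$, whenever they exist. If $g$ is defined only on $C\times C$, we require $x_j\in C$ and $R=+\infty$ outside $C$.

Queries on open sections are free. They include evaluations (take for $R$ the indicator of a point) and proximal steps over $C$, balls or half-spaces. An iteration of (1.2), or of a subgradient extragradient method, opens two sections.

We use the following standard consequence of strong convexity.

**Lemma 2.1.** *Let $h:C\to\mathbb R$ be convex and lower semicontinuous, $w\in H$ and $\lambda>0$. Then $\psi=h+\frac1{2\lambda}\|\cdot-w\|^2$ has a unique minimizer $\hat y$ on $C$, and*
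$$\psi(y)\ge\psi(\hat y)+\tfrac1{2\lambda}\|y-\hat y\|^2\quad\forall y\in C.$$

## 3. PROPOSED ALGORITHMS

**Assumption 3.1.** The set $C$ is nonempty, closed and convex with diameter at most $1$, the exponents satisfy $p,q\ge1$, and:

1. $g$ is monotone and $g(x,x)=0$ for all $x\in C$;
2. every section of $g$ is convex and lower semicontinuous;
3. (1.3) holds on $C$ with $L_1=L_2=1$.

The numerical constants are a normalization. If $C$ has diameter $D>0$, replace $C$ by $C/D$ and $g$ by $g(D\cdot,D\cdot)/\max\{L_1D^p,L_2D^q\}$.

For $\gamma\le2$ the classical method suffices, with a step size determined by $\gamma$.

**Algorithm 3.1** (for $\gamma\le2$).

**Step 1:** Choose $n\ge1$ and $x_1\in C$. Set $\lambda=n^{(\gamma-2)/2}/32$.

**Step 2:** Perform (1.2) for $m=1,\dots,n$ and output $\bar y=\frac1n\sum_{m=1}^ny_m$.

For $\gamma>2$, put
$$\kappa=\frac{3\gamma-2}2,\qquad\delta_m=m^{-3/2},\qquad\lambda_m=\frac{\delta_m^{2-\gamma}}{1024}=\frac{m^{\kappa-2}}{1024},\qquad t_m=m^{-\kappa-2}.$$
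Let $A_0=0$, and define $\alpha_m>0$ and $A_m=A_{m-1}+\alpha_m$ by $\alpha_m^2=\lambda_mA_m$.

**Algorithm 3.2** (for $\gamma>2$). Choose $n\ge1$ and $y_0=v_0\in C$. Perform Steps 1–4 for $m=1,\dots,2n$.

**Step 1:** Set $w_m=(A_{m-1}y_{m-1}+\alpha_mv_{m-1})/A_m$ and write
$$S(z,\rho)=\operatorname{argmin}\Big\{g(z,y)+\frac{\|y-w_m\|^2}{2\lambda_m}:\ y\in C,\ \|y-z\|\le\rho\Big\}.$$

**Step 2:** Starting from $z=P_Cw_m$, repeat $z\leftarrow S(z,\delta_m)$ until an update moves $z$ by at most $\delta_m/2$.

**Step 3:** Set $\rho=\delta_m$ and repeat the following. Update $z\leftarrow S(z,\rho)$. If $32\rho^\gamma\le t_m^2$, go to Step 4. Otherwise set $\rho\leftarrow\frac{\delta_m}4(\rho/\delta_m)^{\gamma/2}$.

**Step 4:** Set $y_m=z$, $\ \xi_m=(w_m-y_m)/\lambda_m$ and $v_m=v_{m-1}-\alpha_m\xi_m$.

**Output:** $\bar y=\sum_{m=n+1}^{2n}\alpha_my_m\big/\sum_{m=n+1}^{2n}\alpha_m$.

**Remark 3.1.** Steps 1 and 4 form the accelerated scheme of Monteiro and Svaiter [10]. Fixing $\lambda_m$ in advance and bounding the inner work in total is an idea of Kovalev and Gasnikov [8]. Acceleration through subproblems on small balls appears in [3]. Our inner loop is designed for a nonsmooth objective that is known only through the sections of $g$.

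The first lemma explains the exponent $\gamma$.

**Lemma 3.1.** *Under Assumption 3.1, if $x,y,z\in C$ and $d=\operatorname{diam}\{x,y,z\}$, then*
$$|\Delta(x,y,z)|\le8d^\gamma.\tag{3.1}$$

*Proof.* We may assume $d>0$. Suppose first that $p\le q$. Since $d\le1$, the integer $k=\lceil d^{1-q/p}\rceil$ satisfies $k\le2d^{1-q/p}$. Put $x_i=x+\frac ik(y-x)$. Then $\|x_i-x_{i-1}\|^p\le d^q$, and each $x_i$ is within distance $d$ of $y$ and of $z$. Hence, for $\zeta,\zeta'\in\{y,z\}$,
$$\Delta(x_{i-1},x_i,\zeta)+\Delta(x_i,x_{i-1},\zeta')\le4d^q.$$
Since $g(x_{i-1},x_i)+g(x_i,x_{i-1})\le0$, this gives
$$g(x_{i-1},\zeta)-g(x_i,\zeta)+g(x_i,\zeta')-g(x_{i-1},\zeta')\le4d^q.$$
Summing over $i=1,\dots,k$, we get
$$g(x,\zeta)-g(y,\zeta)+g(y,\zeta')-g(x,\zeta')\le4kd^q\le8d^\gamma.$$
The choices $(\zeta,\zeta')=(z,y)$ and $(y,z)$ yield (3.1).

Convexity of the sections was not used. If $p>q$, we may therefore apply the argument to $\tilde g(x,y)=g(y,x)$. This bifunction is monotone and has defect $\tilde\Delta(z,y,x)=\Delta(x,y,z)$, so it satisfies (1.3) with exponents $(q,p)$. $\square$

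In particular, if $1/p+1/q=1$, then $g$ satisfies Mastroeni's condition on $C$ with both constants equal to $16$.

**Theorem 3.1.** *Let Assumption 3.1 hold with $1/p+1/q\ge1$. Then Algorithm 3.1 solves $2n$ subproblems, each on one section, and*
$$\operatorname{Gap}(\bar y)\le24\,n^{-\gamma/2}.$$

*Proof.* Given (3.1), the argument is that of [11, 16]. Let $z\in C$, $a=\|x_m-y_m\|$ and $b=\|y_m-x_{m+1}\|$. Lemma 2.1 gives
$$2\lambda[g(x_m,x_{m+1})-g(x_m,y_m)]\ge a^2+b^2-\|x_{m+1}-x_m\|^2,$$
$$2\lambda[g(y_m,z)-g(y_m,x_{m+1})]\ge\|x_{m+1}-x_m\|^2+\|x_{m+1}-z\|^2-\|x_m-z\|^2.$$
Put $\delta=n^{-1/2}$. By (3.1) and $\gamma\le2$,
$$2\lambda\Delta(x_m,y_m,x_{m+1})\le\tfrac12\delta^{2-\gamma}(a+b)^\gamma\le\tfrac12\max\{\delta,a+b\}^2\le\tfrac1{2n}+a^2+b^2.$$
These three inequalities and monotonicity imply
$$2\lambda g(z,y_m)\le-2\lambda g(y_m,z)\le\|x_m-z\|^2-\|x_{m+1}-z\|^2+\tfrac1{2n}.$$
Summing and using convexity of $g(z,\cdot)$, we obtain $2\lambda n\,g(z,\bar y)\le3/2$. $\square$

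We turn to $\gamma>2$. The next proof combines the dyadic construction of the sewing lemma [4, 6] with Goursat's subdivision of a triangle.

**Lemma 3.2.** *Let Assumption 3.1 hold with $1/p+1/q<1$. Then there is a convex, lower semicontinuous $\varphi:C\to\mathbb R$ such that*
$$|g(x,y)-\varphi(y)+\varphi(x)|\le16\|x-y\|^\gamma\quad\forall x,y\in C.\tag{3.2}$$

*Proof.* Divide the segment from $x$ to $y$ into $2^k$ equal pieces. Let $\omega_k(x,y)$ be the sum of $g$ over the ordered pairs of consecutive division points. By (3.1),
$$|\omega_{k+1}(x,y)-\omega_k(x,y)|\le8\cdot2^{k(1-\gamma)}\|x-y\|^\gamma.$$
Thus $\omega=\lim_k\omega_k$ exists and $|\omega(x,y)-g(x,y)|\le16\|x-y\|^\gamma$. By construction,
$$\omega(x,y)=\omega(x,\tfrac{x+y}2)+\omega(\tfrac{x+y}2,y).$$
Taking $z=x$ in (3.1) gives $|g(x,y)+g(y,x)|\le8\|x-y\|^\gamma$. Applying this to each piece shows that $\omega(y,x)=-\omega(x,y)$.

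The circulation $\Gamma=\omega(x,y)+\omega(y,z)+\omega(z,x)$ around a triangle of diameter $d$ therefore satisfies $|\Gamma|\le56d^\gamma$. It equals the sum of the circulations around the four triangles of diameter $d/2$ determined by the midpoints of the sides. After $k$ subdivisions,
$$|\Gamma|\le56\cdot4^k(2^{-k}d)^\gamma\to0.$$
Hence $\Gamma=0$. Fixing $o\in C$ and putting $\varphi=\omega(o,\cdot)$ gives (3.2).

By (3.2), $\varphi(y)\ge\varphi(x)+g(x,y)-16\|x-y\|^\gamma$. Letting $y\to x$ shows that $\varphi$ is lower semicontinuous. If $x\pm h\in C$, the same inequality and convexity of $g(x,\cdot)$ give
$$\varphi(x+h)-2\varphi(x)+\varphi(x-h)\ge-32\|h\|^\gamma.$$
Apply this with increment $h/k$ at the points $x_i=x+ih/k$. We obtain
$$\begin{aligned}\varphi(x+h)-2\varphi(x)+\varphi(x-h)&=\sum_{|i|<k}(k-|i|)[\varphi(x_{i+1})-2\varphi(x_i)+\varphi(x_{i-1})]\\&\ge-32k^{2-\gamma}\|h\|^\gamma.\end{aligned}$$
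Letting $k\to\infty$ shows that $\varphi$ is midpoint convex. Being lower semicontinuous, it is convex. $\square$

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, put $r_m=\|w_m-y_m\|$ and $\epsilon_m=529t_m$. Iteration $m$ of Algorithm 3.2 terminates after $O(m^3r_m^2+\log\log(m+2))$ subproblems. Moreover, for every $x\in C$,*
$$\min\{\varphi(x)-\varphi(y_m),\ g(y_m,x)\}\ge\langle\xi_m,x-y_m\rangle-\epsilon_m.\tag{3.3}$$

*Proof.* We drop the index on $w,\lambda,\delta,t$. Let $\hat y$ minimize $\psi=\varphi+\frac1{2\lambda}\|\cdot-w\|^2$ on $C$. By (3.2) and the choice of $\lambda$, for all $y\in C$ with $\|y-z\|\le\rho$,
$$\psi(S(z,\rho))-\psi(y)\le32\rho^\gamma=\frac1{2\lambda}\cdot\frac{\delta^2}{16}\Big(\frac\rho\delta\Big)^\gamma.\tag{3.4}$$

*Analysis of Step 2.* Let $z'=S(z,\delta)$, $R=\|z'-\hat y\|$ and $z_\tau=z'+\tau(\hat y-z')$ for $\tau\in(0,1]$. Convexity and Lemma 2.1 give $\psi(z')-\psi(z_\tau)\ge\tau R^2/(2\lambda)$. By (3.4),
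$$\tau R^2>\delta^2/16\quad\Longrightarrow\quad\|z_\tau-z\|>\delta.\tag{3.5}$$
Suppose that $R>\delta/4$. For $\delta^2/(16R^2)<\tau\le1$, we get
$$\delta^2<\|z_\tau-z\|^2\le(1-\tau)\delta^2+\tau\|z-\hat y\|^2-\tau(1-\tau)R^2.$$
Hence $\|z-\hat y\|^2>\delta^2+(1-\tau)R^2$. Letting $\tau$ decrease to $\delta^2/(16R^2)$, we conclude that every update satisfies
$$\|z'-\hat y\|\le\delta/4\qquad\text{or}\qquad\|z'-\hat y\|^2\le\|z-\hat y\|^2-\tfrac{15}{16}\delta^2.$$
The second alternative is impossible if $\|z-\hat y\|\le\delta/4$. So the iterates enter the ball of radius $\delta/4$ about $\hat y$ and remain there. Since $\|P_Cw-\hat y\|\le\|w-\hat y\|$, Step 2 stops after at most
$$2+\tfrac{16}{15}\|w-\hat y\|^2/\delta^2\tag{3.6}$$
updates.

At the last update, $\|z'-z\|\le\delta/2$. If $R>\delta/2$, then $\tau=\delta/(2R)$ contradicts (3.5). Thus Step 2 ends within distance $\delta/2$ of $\hat y$.

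*Analysis of Step 3.* If $\|z-\hat y\|\le\rho$, then (3.4) with $y=\hat y$ and Lemma 2.1 give
$$\psi(S(z,\rho))-\psi(\hat y)\le32\rho^\gamma,\qquad\|S(z,\rho)-\hat y\|\le\tfrac\delta4(\rho/\delta)^{\gamma/2}.$$
By induction, $\|z-\hat y\|\le\rho$ before every update. After $i\ge1$ reductions of the radius, $\rho/\delta\le4^{-(\gamma/2)^{i-1}}$. Hence Step 3 stops after $O(\log\log(m+2))$ updates, with
$$\psi(y_m)\le\psi(\hat y)+t^2,\qquad\|y_m-\hat y\|\le\delta/4.$$
In particular $\|w-\hat y\|\le r_m+\delta/4$, and (3.6) gives the asserted count.

*Proof of (3.3).* Put $y'=y_m+t(x-y_m)\in C$. Expand the inequality $\psi(y')\ge\psi(y_m)-t^2$, using $\|x-y_m\|\le1$ and $1/(2\lambda)\le512$. This gives
$$\varphi(y')-\varphi(y_m)\ge t\langle\xi_m,x-y_m\rangle-513t^2.$$
By convexity of $\varphi$, the left side is at most $t(\varphi(x)-\varphi(y_m))$. By (3.2) and convexity of the section, it is also at most
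$$g(y_m,y')+16t^\gamma\le t\,g(y_m,x)+16t^2.$$
Dividing by $t$ proves (3.3). $\square$

**Theorem 3.2.** *Let Assumption 3.1 hold with $1/p+1/q<1$. Then Algorithm 3.2 solves $O(n\log\log(n+2))$ subproblems, each on one section, and*
$$\operatorname{Gap}(\bar y)=O\big(n^{-(3\gamma-2)/2}\big).$$

*Proof.* From $\alpha_m=\sqrt{\lambda_mA_m}$ we get $\frac12\sqrt{\lambda_m}\le\sqrt{A_m}-\sqrt{A_{m-1}}\le\sqrt{\lambda_m}$. Therefore
$$A_m\asymp m^\kappa,\qquad\alpha_m\asymp m^{\kappa-1},\qquad A_m/\lambda_m\asymp m^2,\qquad\sum_{m\ge1}A_m\epsilon_m=O(1).$$
Since $C$ is weakly compact, $\varphi$ has a minimizer $x^*$. Put $f_m=\varphi(y_m)-\varphi(x^*)\ge0$.

Steps 1 and 4 give $A_my_m=A_{m-1}y_{m-1}+\alpha_mv_m$. Hence, for $x\in C$,
$$\alpha_m\langle\xi_m,y_m-x\rangle=\langle v_{m-1}-v_m,v_m-x\rangle+A_{m-1}\langle\xi_m,y_{m-1}-y_m\rangle.$$
Note that $\|v_{m-1}-v_m\|^2=A_mr_m^2/\lambda_m$. Applying (3.3) at $y_{m-1}$, we obtain
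$$\begin{aligned}\alpha_m\langle\xi_m,y_m-x\rangle\le{}&\tfrac12\|v_{m-1}-x\|^2-\tfrac12\|v_m-x\|^2-\frac{A_m}{2\lambda_m}r_m^2\\&+A_{m-1}(f_{m-1}-f_m+\epsilon_m).\end{aligned}\tag{3.7}$$
For $x=x^*$, the left side is at least $\alpha_m(f_m-\epsilon_m)$ by (3.3). Summation gives, for every $k\le2n$,
$$A_kf_k+\tfrac12\|v_k-x^*\|^2+\sum_{m\le k}\frac{A_m}{2\lambda_m}r_m^2\le\tfrac12+\sum_{m\le k}A_m\epsilon_m=O(1).\tag{3.8}$$
Thus $\sum_{m\le2n}m^3r_m^2\le2n\sum_{m\le2n}m^2r_m^2=O(n)$, and Lemma 3.3 yields the number of subproblems.

Now let $x\in C$ be arbitrary. Monotonicity and (3.3) give
$$g(x,y_m)\le-g(y_m,x)\le\langle\xi_m,y_m-x\rangle+\epsilon_m.$$
Summing (3.7) over $n<m\le2n$, we get
$$\sum_{m=n+1}^{2n}\alpha_mg(x,y_m)\le\tfrac12\|v_n-x\|^2+A_nf_n+\sum_{m=n+1}^{2n}(\alpha_mf_m+A_m\epsilon_m).$$
By (3.8), $\alpha_mf_m=O(1/m)$, and the right side is $O(1)$ uniformly in $x$. Since $\sum_{m=n+1}^{2n}\alpha_m\asymp n^\kappa$, convexity of $g(x,\cdot)$ completes the proof. $\square$

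## 4. APPLICATION TO VARIATIONAL INEQUALITY PROBLEMS

Let $F:H\to H$ be monotone and let $h:H\to\mathbb R$ be convex and continuous. The associated mixed variational inequality is the EP for
$$g(x,y)=\langle Fx,y-x\rangle+h(y)-h(x).\tag{4.1}$$
For some unequal exponents, these problems are strictly easier than general EPs under the same condition.

**Corollary 4.1.** *Let $1\le p<q$, $\ 1/p+1/q>1$ and $\nu=p(1-1/q)$. Let $C$ be as in Assumption 3.1, and suppose that (4.1) satisfies (1.3) on all of $H$ with $L_1=L_2=1$. Then dual gap $\varepsilon\in(0,1)$ is reached with $O(\varepsilon^{-2/(1+\nu)})$ sections, and $1+\nu>\gamma$.*

*Proof.* Here $\Delta(x,y,z)=\langle Fx-Fy,z-y\rangle$. Choose $z-y$ in the direction of $Fx-Fy$, with length $\|x-y\|^{p/q}$. Then (1.3) gives $\|Fx-Fy\|\le2\|x-y\|^\nu$. So (3.1) holds with $1+\nu<2$ in place of $\gamma$, and the proof of Theorem 3.1 applies with this exponent. This is the known Hölder rate [11, 15]. Finally,
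$$1+\nu-\gamma=(q-p)\Big(\frac1p+\frac1q-1\Big)>0.\qquad\square$$

For the pair $(1,2)$ printed in [7], such variational inequalities need $O(\varepsilon^{-4/3})$ sections. By Theorem 5.1 below, general monotone EPs need order $\varepsilon^{-2}$, even when (1.3) holds on all of $H$.

## 5. WORST-CASE EXAMPLES

In this section we show that the exponents in Section 3 are optimal. Except in Example 5.3, $H$ is infinite dimensional and $C=\{x:\|x\|\le1/2\}$.

Let $P_k$ be the projection of $\mathbb R^n$ that keeps the first $k$ coordinates and sets the others to zero. Call $G:\mathbb R^n\times\mathbb R^n\to\mathbb R$ a *chain* if its sections are convex and, for $1\le k\le n$,
$$\xi_k=\dots=\xi_n=0\quad\Longrightarrow\quad G(\xi,P_k\eta)\le G(\xi,\eta)\quad\forall\eta\in\mathbb R^n.$$
The next lemma adapts the resisting oracle technique of [12]. See [18] for its use with proximal oracles.

**Lemma 5.1.** *Let $G$ be a chain on $\mathbb R^n$, let $N<n$, and let $c,\delta>0$. For every method with $N$ sections there are orthonormal $e_1,\dots,e_n\in H$ and valid oracle answers for*
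$$g(x,y)=c\,G(Vx/\delta,Vy/\delta),\qquad Vx=(\langle x,e_i\rangle)_{i=1}^n,\tag{5.1}$$
*such that the output is orthogonal to $e_{N+1},\dots,e_n$.*

*Proof.* When the method announces $x_k$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$, to $x_1,\dots,x_k$ and to all minimizers returned so far. After the method stops, choose the remaining $e_i$ in the same way and also orthogonal to the output.

While $k$ sections are open, answer queries using the functions
$$h_j(y)=c\,G(Vx_j/\delta,P_kVy/\delta),\qquad j\le k.$$
They are already determined, because $x_j$ will be orthogonal to $e_i$ for all $i\ge j$. They are convex and continuous, so the required subgradients exist.

The chain property gives $h_j\le g(x_j,\cdot)$ on $H$. Equality holds at each returned point $y$, since all later $e_i$ are orthogonal to $y$. Hence the returned minimizers, values and subgradients are also correct for $g$. $\square$

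In the next two examples, $\Delta_G$ denotes the defect of $G$ at $(\xi,\eta,\zeta)$, with $a=\|\xi-\eta\|$ and $b=\|\eta-\zeta\|$.

**Example 5.1.** For $\xi\in\mathbb R^n$, define
$$s(\xi)=\max\{0,-\xi_1,\dots,-\xi_n\},\qquad u_i(\xi)=\min\{1,\ s(\xi)+\xi_1,\dots,s(\xi)+\xi_i\}.$$
Then $1=u_0\ge u_1\ge\dots\ge u_n\ge0$. Using the antisymmetric form $\Omega(u,v)=\sum_{i=1}^n(u_iv_{i-1}-u_{i-1}v_i)$, put
$$G(\xi,\eta)=\Omega(u(\xi),u(\eta))+2s(\eta)-2s(\xi).$$
This bifunction is antisymmetric, so it is monotone and vanishes on the diagonal. We claim that it is a chain and that
$$|\Delta_G|\le12\min\{ab,a,b\}.\tag{5.2}$$

*Proof.* Put $u_{n+1}=0$ and $c_i=u_{i-1}(\xi)-u_{i+1}(\xi)$ for $1\le i\le n$. Then $c_i\ge0$, $\sum_ic_i\le2$, and
$$\Omega(u(\xi),v)=u_1(\xi)v_0-\sum_{i=1}^nc_iv_i.\tag{5.3}$$
Up to a term independent of $\eta$, the value $G(\xi,\eta)$ therefore equals
$$\sum_ic_i\max\{s(\eta)-1,-\eta_1,\dots,-\eta_i\}+\Big(2-\sum_ic_i\Big)s(\eta).$$
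This is convex in $\eta$. If $\xi_i=0$ for $i\ge k$, then $u_i(\xi)=0$ for $i\ge k$, so $c_i=0$ for $i>k$. Since $s(P_k\eta)\le s(\eta)$, $G$ is a chain.

Next, bilinearity gives
$$\Delta_G=\Omega\big(u(\xi)-u(\eta),\,u(\zeta)-u(\eta)\big).\tag{5.4}$$
Each $u_i$ is $2$-Lipschitz and $u_0$ is constant. So (5.3) gives $|\Delta_G|\le8b$, and antisymmetry gives $|\Delta_G|\le8a$.

For the product bound, write $\xi_0=1-s(\xi)$, so that $u_i(\xi)=s(\xi)+\min_{0\le j\le i}\xi_j$. Parametrize the segment from $\eta$ to $\xi$ affinely by $[0,1]$. All these functions are piecewise affine along it. Outside a finite set of parameters, the least minimizing index $j(i)$ is locally constant, and the derivative $h$ of $u$ has the form
$$h_i=\sigma+\mu_{j(i)},\qquad|\sigma|\le a,\qquad\sum_{j=0}^n\mu_j^2\le2a^2.$$
Here $\sigma$ and $\mu_j$ are the derivatives of $s$ and of the $j$-th coordinate, and $j(i)$ is nondecreasing in $i$. Likewise, along the segment from $\eta$ to $\zeta$, the derivative is $h'_i=\sigma'+\mu'_{j'(i)}$, with $b$ in place of $a$. Also $h'_0=0$ and $|h'_n|\le2b$.

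Let $I(h,h')=\sum_{i=1}^nh_{i-1}(h'_i-h'_{i-1})$. Split $\{0,\dots,n-1\}$ into the maximal intervals $[i_r,i_{r+1})$ on which $j(\cdot)$ is constant. Then
$$I(h,h')=\sigma h'_n+\sum_r\mu_{j(i_r)}\big(\mu'_{j'(i_{r+1})}-\mu'_{j'(i_r)}\big).$$
The indices $j(i_r)$ are distinct. Since $j'$ is nondecreasing, each index of $\mu'$ occurs in at most two nonzero differences. The squares of the differences thus sum to at most $8b^2$. By the Cauchy–Schwarz inequality,
$$|I(h,h')|\le2ab+4ab=6ab.$$
The same bound holds for $I(h',h)$, and $\Omega(h,h')=I(h',h)-I(h,h')$. Integrating over both segments in (5.4) gives $|\Delta_G|\le12ab$. $\square$

**Example 5.2.** Put $D_i\xi=\xi_i-\xi_{i+1}$ for $1\le i\le n$, with $\xi_{n+1}=0$. Let $\chi(t)=(t-2)_+$ and $\theta(t)=\min\{1,(1-t)_+\}$. Define
$$f(\eta)=-\eta_1+\sum_{i=1}^n\chi(D_i\eta),\qquad G(\xi,\eta)=f(\eta)-f(\xi)-\sum_{i=1}^n\theta(D_i\xi)\chi(D_i\eta).$$
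The function $f$ is a nonsmooth relative of the worst-case functions in [1, 14]. The factor $\theta$ removes from each section the terms that its base point has not reached.

Since $\theta,\chi\ge0$ and $\theta\chi\equiv0$, $G$ is monotone and vanishes on the diagonal. We claim that it is a chain and that
$$|\Delta_G|\le4ab,\qquad\Delta_G=0\ \text{ if }\max\{a,b\}\le\tfrac14.\tag{5.5}$$

*Proof.* Up to a constant, the section at $\xi$ is
$$\eta\mapsto-\eta_1+\sum_i(1-\theta(D_i\xi))\chi(D_i\eta).$$
It is convex. If $\xi_i=0$ for $i\ge k$, it depends only on $\eta_1,\dots,\eta_k$. So $G$ is a chain.

Using $\theta\chi\equiv0$, we find
$$\Delta_G=-\sum_i[\theta(D_i\xi)-\theta(D_i\eta)]\,[\chi(D_i\zeta)-\chi(D_i\eta)].$$
The functions $\theta$ and $\chi$ are $1$-Lipschitz, and $\xi\mapsto(D_i\xi)_i$ has norm at most $2$. This gives the first bound. If the $i$-th term is nonzero, then one of $D_i\xi,D_i\eta,D_i\zeta$ is below $1$ and another is above $2$. In that case $2a+2b>1$. $\square$

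**Theorem 5.1.** *Let $H$ be infinite dimensional, $C=\{x:\|x\|\le1/2\}$, $p,q\ge1$ and $N\ge1$. For every deterministic method with $N$ sections, there are a continuous bifunction satisfying conditions (1)–(3) of Assumption 3.1 on all of $H$, and valid oracle answers, for which the output $\hat x$ satisfies*
$$\operatorname{Gap}(\hat x)\ge\begin{cases}\frac1{48}(N+1)^{-\gamma/2},&\text{if }1/p+1/q\ge1,\\[3pt]4^{1-2\gamma}(2N)^{-(3\gamma-2)/2},&\text{if }1/p+1/q<1.\end{cases}$$

*Proof.* We use the bifunction (5.1), which inherits conditions (1) and (2) from $G$. Now write $a=\|x-y\|$, $b=\|y-z\|$ and $\eta=V\hat x/\delta$. Since $\|V\|=1$, the bounds (5.2) and (5.5) apply after scaling. They are symmetric in $a$ and $b$, so we may assume $p\le q$ when checking (1.3).

*Case $\gamma\le2$.* Use Example 5.1 with
$$n=N+1,\qquad\delta=\frac1{2\sqrt n},\qquad c=\frac{\delta^\gamma}{12}.$$
By (5.2) and (2.1),
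$$|\Delta(x,y,z)|\le\delta^{\gamma-1}a\min\{1,b/\delta\}\le ab^{\gamma-1}\le a^p+b^q.$$
Lemma 5.1 gives $\eta_n=0$, hence $u_n(\eta)=0$. The point $z^*=\delta\sum_ie_i$ lies in $C$. By (5.3),
$$g(z^*,\hat x)=c\,[1-u_n(\eta)+2s(\eta)]\ge c\ge\tfrac1{48}n^{-\gamma/2}.$$

*Case $\gamma>2$.* Use Example 5.2 with
$$n=2N,\qquad\delta=\frac1{4n^{3/2}},\qquad c=4^{1-\gamma}\delta^\gamma.$$
By (5.5), $|\Delta|\le(\delta/4)^{\gamma-2}ab$, and $\Delta=0$ unless $\max\{a,b\}>\delta/4$. Hence
$$|\Delta|\le ab\,\big(\min\{1,\max\{a,b\}\}\big)^{\gamma-2}.$$
If $b\ge\min\{1,a\}$, this is at most $ab^{\gamma-1}\le a^p+b^q$. Otherwise it is at most $a\min\{1,a\}^{\gamma-1}\le a^p$, because $1\le p\le\gamma$. So (1.3) holds on $H$.

Let $\zeta_i=2(n+1-i)$. Then $\|\zeta\|\le2n^{3/2}$, so $z^*=\delta\sum_i\zeta_ie_i\in C$. We have $D_i\zeta=2$ for all $i$, and $\eta_1=\sum_iD_i\eta$. Lemma 5.1 gives $D_i\eta=0$ for $i>N$. Therefore
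$$g(z^*,\hat x)=c\sum_{i=1}^n(2-D_i\eta)_+\ge2Nc=4^{1-2\gamma}(2N)^{-(3\gamma-2)/2}.\qquad\square$$

Table 1 compares the optimal exponents with the direct estimate.

TABLE 1. Exponent of $1/\varepsilon$ in the number of sections.

| $(p,q)$ | $\gamma$ | Estimate (1.4) | Optimal exponent |
|---|---|---|---|
| $(1,2)$ | $1$ | $2$ | $2$ |
| $(3/2,2)$ | $5/3$ | $4/3$ | $6/5$ |
| $(3/2,3)$ | $2$ | $4/3$ | $1$ |
| $(3/2,6)$ | $3$ | $4/3$ | $2/7$ |
| $(2,2)$ | $2$ | $1$ | $1$ |
| $(2,3)$ | $5/2$ | $1$ | $4/11$ |

The last example shows that pseudomonotonicity does not suffice in Lemma 3.1.

**Example 5.3.** Let $1<q<p$, $\beta=1-1/q$, $C=[0,1]$ and
$$g(x,y)=y-x+(1+x^\beta)(y-x)_+.$$
The sections are convex. Since $g(x,y)$ has the sign of $y-x$, $g$ is pseudomonotone.

If $y\ge x$, then $\Delta\le(x^\beta-y^\beta)(z-y)_+\le0$. If $y<x$ and $z\le x$, then again $\Delta\le0$. If $y<x<z$, put $a=x-y$ and $b=z-y$. Young's inequality gives
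$$\Delta=(x^\beta-y^\beta)(z-x)-(1+y^\beta)a\le a^\beta b-a\le b^q.$$
Thus (1.3) holds. However, as $d\downarrow0$,
$$\frac{\Delta(d^q/2,\,0,\,d)}{d^q}\to2^{-\beta}-\tfrac12>0.$$
Since $\gamma>q$, no bound of the form $\Delta\le Kd^\gamma$ holds.

## 6. CONCLUSION

Under Assumption 3.1, we have determined the dimension-free deterministic complexity exponent of the EP for every pair $p,q\ge1$. A larger exponent compensates for a smaller one exactly when the smaller one exceeds $1$. The extragradient method is optimal for $1/p+1/q\ge1$. For $1/p+1/q<1$, a convex potential exists, and Algorithm 3.2 is optimal up to a double logarithm. We have not determined whether that factor is necessary, and our complexity bounds do not address randomized methods or give upper bounds for pseudomonotone problems.
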